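# The effect of feedback is bounded by bidirectional information transmission at any coupling strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and ten Wolde found that in two solvable models of cells in shallow gradients, navigation performance is set by the feedforward and feedback transfer entropies, $T_{\rm FF}$ and $T_{\rm FB}$. They suggested that other feedback systems obey similar equations of state. We study this question by comparing a loop with its replay, in which the actuator is driven by sensory output recorded in an independent run. For every discrete-time loop, the probability of any event in the input trajectory differs between the two by at most $T_{\rm FF}+\sqrt{T_{\rm FF}T_{\rm FB}}$, and neither coefficient can be lowered. For uniformly mixing Markov systems the bound holds for rates, with a prefactor of ten mixing times. For every finite-state system with positive transition probabilities, and every state-based objective on which feedback has a long-run effect, we determine the largest gain over replay for all pairs of rates, up to system-dependent factors. When $\dot T_{\rm FF}\ll\dot T_{\rm FB}\ll1$, this gain is asymptotic to a constant times $(\dot T_{\rm FF}\dot T_{\rm FB})^{1/2}$. For swimmers with bounded speed and rotational diffusion, whose motor state is counted in the input, we prove the same law and compute the constant. Such swimmers can also climb a gradient with zero feedback information.

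---

A system with feedback senses its state and then acts to change it. Information is transmitted in both steps, and each step has its own transfer entropy [1]. How much the two together allow a system to do is a basic question for chemotaxis, homeostasis and control.

Das and ten Wolde [2] answered it for minimal models of spatial and temporal sensing. For temporal sensing with shallow gradients and weak actuation, their Behavioral Equation of State (BEST) gives the drift speed as
$$V=\frac{2\sqrt\rho}{1+\rho}\cdot\frac{2\sigma}{H}\sqrt{\dot T_{\rm FF}\dot T_{\rm FB}}.\tag{1}$$
Here $\sigma$ and $H$ are the size and decay rate of velocity fluctuations, and $\rho$ is a ratio of timescales. They tested Eq. 1 in simulations of *E. coli*, and raised the question of whether such relations extend to other objectives and other feedback systems. Chen et al. [3] independently found a geometric mean of single-step transfer entropies in an expansion of a four-state model. Both information rates have also been computed for antithetic control in the linear-noise approximation [4].

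These results rest on particular models and on expansions or linearization. General bounds on control and navigation are known [5–8], but they constrain a single information flow, from the system to the controller.

Here we prove a relation between behavior and both flows that needs no model and no small parameter. We then show that, for finite-state systems with positive transition probabilities, a BEST is the asymptotic law of the optimal controller. It holds in one of three regimes, all of which we determine up to constant factors. Finally, we compute its coefficient for navigation under rotational diffusion.

## Results

A feedback loop is a sequence of random variables $X_1,Y_1,X_2,\dots,Y_n,X_{n+1}$ in standard Borel spaces, with joint law $P$. The $X_k$ are the states that form the sensory input, and the $Y_k$ are the sensory outputs. Write $X^k=(X_1,\dots,X_k)$, and $X,Y$ for the full trajectories. The *sensor* $p_k$ is the law of $Y_k$ given $(X^k,Y^{k-1})$. The *actuator* is a specified kernel that generates $X_{k+1}$ from $(X^k,Y^k)$. The multi-step transfer entropies, in nats, are $T_{\rm FF}=\sum_ka_k$ and $T_{\rm FB}=\sum_kb_k$, where
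$$a_k=I(X^k;Y_k\mid Y^{k-1}),\qquad b_k=I(Y^k;X_{k+1}\mid X^k).\tag{2}$$

To isolate what feedback achieves, we use a yoked control. We record $Y$ in one run and play it to the actuator of an independent run. The law $Q$ of this *replay* is obtained by replacing $p_k$ with $q_k=P(Y_k\in\cdot\mid Y^{k-1})$. The output keeps all its statistics but no longer responds to the input. For a navigator with no intrinsic directional bias, the replay has zero drift, so the gain over replay is the drift itself.

### Every feedback loop obeys the same inequality

It is well known that ${\rm KL}(P\|Q)=T_{\rm FF}$ [9]. Pinsker's inequality therefore bounds the total variation distance ${\rm TV}(P,Q)=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$ by $\sqrt{T_{\rm FF}/2}$. The effect on the input trajectory can be much smaller, because it must pass through the actuator as well.

**Theorem 1.** *For every feedback loop,*
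$${\rm TV}(P_X,Q_X)\le T_{\rm FF}+\sqrt{T_{\rm FF}\,T_{\rm FB}}.\tag{3}$$
*Any bound $C_1T_{\rm FF}+C_2\sqrt{T_{\rm FF}T_{\rm FB}}$ that is valid for all loops has $C_1\ge1$ and $C_2\ge1$. More generally, if $Q$ is obtained by replacing the sensor with any other sensor, and $D={\rm KL}(P\|Q)$, then ${\rm TV}(P_X,Q_X)\le D+\sqrt{D\,T_{\rm FB}}$.*

Equation 3 applies to every objective that is a function of $X$ with values in $[0,1]$, such as reaching a source by a deadline or staying near a peak. The last statement gives the feedback information an operational meaning: it limits the response of behavior to every change of the sensor.

### The inequality persists in steady state

Over long times the transfer entropies grow and Eq. 3 becomes trivial. A bound on rates holds when the controlled system forgets its past.

Call the system *Markov* if the actuator has the form $K_k^Y(X_k,\cdot)$, where the kernel $K_k^Y$ may depend on all of $Y^k$. Put $K^Y_{k,l}=K_k^Y\cdots K_{l-1}^Y$. The system *mixes in $\tau$ steps* if
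$${\rm TV}\big(K^y_{k,k+\tau}(x,\cdot),K^y_{k,k+\tau}(x',\cdot)\big)\le\tfrac14$$
for all $k,x,x'$ and every fixed output sequence $y$. The sensor remains arbitrary and may have unlimited memory.

**Theorem 2.** *For a Markov system that mixes in $\tau$ steps,*
$$\sum_{t=1}^{n+1}{\rm TV}(P_{X_t},Q_{X_t})\le10\,\tau\Big(T_{\rm FF}+\sqrt{T_{\rm FF}\,T_{\rm FB}}\Big).\tag{4}$$

Thus feedback shifts the long-run mean of any state observable with values in $[0,1]$ by at most $10\tau[\dot T_{\rm FF}+(\dot T_{\rm FF}\dot T_{\rm FB})^{1/2}]$. The bound depends only on the information transmitted per mixing time.

### Optimal controllers obey an equation of state

We next show that this dependence on information is attained in every system of a broad class.

Take a finite state space and finitely many actions $u=0,1,\dots$, whose transition matrices $K^u$ have strictly positive entries. The system starts in the stationary law $\nu^0$ of $K^0$. A *controller* is an arbitrary sensor, together with a rule that chooses the probabilities of the actions at step $k$ from $Y^k$. Hence $K_k^Y$ is a convex combination of the $K^u$. For an objective $r(x)\in[0,1]$, define
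$$G(a,b)=\sup\ \limsup_{n\to\infty}\frac1n\sum_{k\le n}\big[\mathbb E_Pr(X_k)-\mathbb E_Qr(X_k)\big].$$
The supremum is over controllers with $\limsup T_{\rm FF}/n\le a$ and $\limsup T_{\rm FB}/n\le b$.

Let $h$ solve the Poisson equation $r+K^0h-h=\text{const}$. Call $r$ *inert* if $(K^u-K^0)h$ is a constant function for every $u$. Finally, put
$$\Psi(a,b)=\min\Big\{1,\ \sqrt a,\ \sqrt{a(a+b)}\Big\}.$$

**Theorem 3.** *Consider a finite system with positive transition probabilities. If $r$ is inert, then $G\equiv0$. Otherwise there are constants $c,C,\chi\in(0,\infty)$, depending only on the system and on $r$, such that*
$$c\,\Psi(a,b)\le G(a,b)\le C\,\Psi(a,b)\qquad\text{for all }a,b\ge0,\tag{5}$$
$$G(a,b)=(\chi+o(1))\sqrt{ab}\qquad\text{as }b\to0\text{ and }a/b\to0.\tag{6}$$

Equation 6 is a behavioral equation of state. The system and the objective enter it through the single coefficient $\chi$, which is given by an open-loop variational formula (Eq. 20). For $a\le1$, Eq. 5 distinguishes three regimes.

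| Feedback information | Order of the optimal gain |
|---|---|
| $b\le a$ | $a$ |
| $a\le b\le1$ | $\sqrt{ab}$ |
| $b\ge1$ | $\sqrt a$ |

The second row has the form of Eq. 1. The third has the form of the square-root law of Mattingly et al. [6]. The first is not captured by either.

### The equation of state for navigation is explicit

Consider a swimmer in $d\ge2$ dimensions, in a gradient of fixed direction and arbitrary steepness. Attach to it a frame that is turned by thermal noise alone. In this frame the gradient direction $z(t)$ is a Brownian motion on the unit sphere with generator $D_r\Delta$. It starts from the uniform law and is driven by noise independent of the past.

Steering, tumbling, reversals and changes of speed are all described by the swimming velocity in this frame. Time is divided into steps of any duration $\delta$. In step $k$, a motor state $U_k$ is drawn from a law that depends only on $(Y^k,U^{k-1})$. It determines the velocity $c_k$ during the step, with $|c_k|\le v_0$.

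As in the *E. coli* calculation of [2], the input includes the motor state. Thus $X_1=z(0)$, and $X_{k+1}$ consists of $U_k$ and the path of $z$ during step $k$. The sensor is arbitrary, so it may use spatial or temporal comparisons.

Put $H=(d-1)D_r$ and $\sigma=v_0/\sqrt d$. Let $\Lambda$ be the mean displacement up the gradient after $n$ steps. Let $V^*(a,b)$ be the supremum of $\limsup\Lambda/(n\delta)$ over all $\delta$ and all such swimmers with $\limsup T_{\rm FF}/(n\delta)\le aH$ and $\limsup T_{\rm FB}/(n\delta)\le bH$.

**Theorem 4.** *Every swimmer of this class satisfies*
$$\Lambda\le\frac{2v_0}{H}\sqrt{T_{\rm FF}(T_{\rm FF}+T_{\rm FB})},\qquad
\Lambda\le\frac{\sigma}{H}\Big[2\sqrt{T_{\rm FF}(T_{\rm FF}+T_{\rm FB})}+5d\,T_{\rm FF}\Big].\tag{7}$$
*Moreover, $\frac13\sigma\Psi(a,b)\le V^*(a,b)\le2v_0\Psi(a,b)$ for all $a,b\ge0$, and*
$$V^*(a,b)=(2+o(1))\,\sigma\sqrt{ab}\qquad\text{as }b\to0\text{ and }a/b\to0.\tag{8}$$
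*The lower bounds are achieved by run-and-reverse swimmers that sense only their own up-gradient velocity.*

In terms of rates, Eq. 8 reads $V^*\sim(2\sigma/H)(\dot T_{\rm FF}\dot T_{\rm FB})^{1/2}$. This is Eq. 1 at its maximum, $\rho=1$, including the numerical factor. Here $H$ is the thermal decorrelation rate, whereas the rate measured for *E. coli* in [2] also includes tumbles.

### Navigation does not require feedback information

Equation 1 predicts zero drift at $T_{\rm FB}=0$, and [2] states that feedback information is necessary for navigation. This is true when the sensor is noisy enough that $Q\ll P$. Indeed, $T_{\rm FB}=0$ means that the actuator coincides $P$-almost surely with $P(X_{k+1}\in\cdot\mid X^k)$. It then does so $Q$-almost surely, which gives $Q_X=P_X$.

Without that condition the statement fails. Let a swimmer read the sign of its up-gradient velocity at intervals $1/H$, and reverse whenever the sign is negative. Its output is a function of its input, so $T_{\rm FB}=0$. Yet it drifts faster than $\sigma/2$, using at most one bit per interval (Eq. 29).

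## Discussion

We have shown that a bound involving the geometric mean of the two transfer entropies holds for every discrete-time feedback loop. An individual controller can waste its information, so a general equality can be expected only at the optimum. Theorems 3 and 4 establish it there, asymptotically, in the regime of weak actuation and still weaker sensing.

The closest earlier result to Theorem 1 comes from imitation learning. Foster, Block and Misra [10] bound the loss caused by a policy error in terms of a Hellinger distance and the variance of the expert's advantage function. Combined with Eq. 10 below and Pinsker's inequality, their bound gives Eq. 3 up to constants and a logarithmic factor. Theorem 1 removes the logarithm and gives the optimal constants. Theorems 2–4 need further arguments, because they concern gains that grow with time. For navigation, Betancourt et al. [7] and Leighton et al. [8] obtained the frontier for a single information rate, and [8] showed that run-and-reverse motion is optimal at low information. Theorem 4 adds the dependence on the second rate. The expansion of Chen et al. [3] contains a term in the square root of the sensing rate alone. This does not conflict with Eq. 4, because their objective depends directly on the variable that plays the role of $Y$.

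Some questions remain open. Outside the regime of Eqs. 6 and 8 we determine the optimum only up to constant factors, and we have no closed form for $\chi$ in general. The Langevin models of [2] have unbounded velocities and do not mix uniformly, so of our results only Theorem 1 applies to their time discretizations.

## Materials and Methods

### Notation and standard facts

We may assume that the transfer entropies are finite, with the convention $0\cdot\infty=0$. Write $\mu f=\int f\,d\mu$, ${\rm osc}f=\sup f-\inf f$, and $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use ${\rm TV}\le d_H\le\sqrt{\rm KL}$ and Pinsker's inequality $2{\rm TV}^2\le{\rm KL}$.

The elementary bound $3(t-1)^2\le(2t+4)(t\log t-t+1)$ [11] and Cauchy–Schwarz give, for bounded $f$,
$$(\mu f-\nu f)^2\le2\,{\rm KL}(\mu\|\nu)\,{\rm Var}_{(\mu+2\nu)/3}f.\tag{9}$$
If any two rows of a Markov kernel are within $\gamma$ in total variation, then the kernel contracts oscillations, ${\rm TV}$, $d_H^2$ and ${\rm KL}$ by the factor $\gamma$ [12].

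Put $A_{k,l}=\sum_{k\le i<l}a_i$, $B_{k,l}=\sum_{k\le i<l}b_i$ and $I_{k,l}=A_{k,l}+B_{k,l}$. Expanding $b_i=\sum_{j\le i}I(Y_j;X_{i+1}\mid X^i,Y^{j-1})$ and exchanging sums gives the standard identity
$$T_{\rm FB}=\sum_jI(Y_j;X\mid X^j,Y^{j-1}).\tag{10}$$
The same expansion gives the conservation law [13] and its conditional form,
$$I(X;Y)=T_{\rm FF}+T_{\rm FB}=:\mathcal I,\qquad I(X^l;Y^{l-1}\mid Y^{k-1})\le I_{k,l}.\tag{11}$$

Also, $a_k\le\mathbb E\,{\rm KL}(p_k\|q')$ for every kernel $q'$ that depends only on $Y^{k-1}$, and similarly for $b_k$. We write $\iota(w)$ for the relative entropy of a random sign of mean $w$ from a fair sign. It satisfies $\iota(w)\le w^2$ and $\iota(w)\sim w^2/2$ as $w\to0$.

### Proof of Theorem 1

Let $q_k$ be any replacement sensor with $D<\infty$, and let $\mathcal F_k=\sigma(X^k,Y^{k-1})$. Let $\ell_k$ be the density of the absolutely continuous part of $q_k$ with respect to $p_k$, evaluated at $Y_k$. Then $\ell_k>0$ almost surely and $\mathbb E[\ell_k\mid\mathcal F_k]\le1$. Moreover $D=\sum_kD_k$, where $D_k=\mathbb E[-\log\ell_k]$.

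Fix an event $\mathcal E$ determined by $X$. Put $s_k=P(\mathcal E\mid\mathcal F_k,Y_k)$ and $\bar s_k=P(\mathcal E\mid\mathcal F_k)$. Since $1-t\le-\log t$,
$$P(\mathcal E)-Q(\mathcal E)\le\mathbb E\Big[1_{\mathcal E}\Big(1-\prod_k\ell_k\Big)\Big]\le\sum_k\mathbb E[-s_k\log\ell_k].\tag{12}$$

Let $\varphi(\ell)=\ell-1-\log\ell$. For $s,\bar s\in[0,1]$ and $\lambda,\ell>0$, we claim that
$$-s\log\ell\le(1+\lambda)\varphi(\ell)+\bar s(1-\ell)+\frac{(s-\bar s)^2}{2\lambda}.\tag{13}$$
Set $x=1+\lambda-s$ and $y=1+\lambda-\bar s$, both at least $\lambda$. The claim is that $y(1-\ell)+x\log\ell\le(x-y)^2/(2\lambda)$. The left side is largest at $\ell=x/y$, where it equals $x\log(x/y)-x+y$. By Taylor's theorem, this is at most $(x-y)^2/(2\min\{x,y\})$.

Because $\mathbb E[1-\ell_k\mid\mathcal F_k]\ge0$, we have $\mathbb E[\bar s_k(1-\ell_k)]\le(1+\lambda)\mathbb E[1-\ell_k]$. Equation 13 therefore gives
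$$\mathbb E[-s_k\log\ell_k]\le(1+\lambda)D_k+\mathbb E(s_k-\bar s_k)^2/(2\lambda).$$
By Pinsker's inequality, $2\mathbb E(s_k-\bar s_k)^2\le I(Y_k;X\mid\mathcal F_k)$. Summing and using Eq. 10, we obtain
$$P(\mathcal E)-Q(\mathcal E)\le(1+\lambda)D+T_{\rm FB}/(4\lambda).$$
The infimum over $\lambda$ is $D+\sqrt{DT_{\rm FB}}$.

For $C_1$, let $X_1$ be uniform on $m$ points, let $Y_1$ be uniform on the other $m-1$, and let $X_2=1_{\{Y_1=X_1\}}$. Then $T_{\rm FB}=0$, $T_{\rm FF}=\log\frac m{m-1}$ and ${\rm TV}=1/m$. Letting $m\to\infty$ gives $C_1\ge1$.

For $C_2$, let $X_1$, $X_1Y_1$ and $Y_1X_2$ be independent signs with means $0$, $w^2$ and $w$. Then $T_{\rm FF}=\iota(w^2)$, $T_{\rm FB}=\iota(w)-\iota(w^3)$ and ${\rm TV}=w^3/2$. Letting $w\to0$ gives $C_2\ge1$. ∎

### Proof of Theorem 2

**Opening the loop at step $k$.** Let $Q_k$ use the true sensor before step $k$ and the replay from step $k$ on. Condition on $Y^{k-1}$ and regard $X^k$ as the first input of a loop that ends at $X_l$. Its transfer entropies have means $A_{k,l}$ and at most $B_{k,l}$. Theorem 1 and Cauchy–Schwarz give
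$$\mathbb E\,{\rm TV}\big(P_{X^l|Y^{k-1}},(Q_k)_{X^l|Y^{k-1}}\big)\le A_{k,l}+\sqrt{A_{k,l}B_{k,l}}.\tag{14}$$

Let $\pi_k=P_{X_k|Y^{k-1}}$. Under $Q_k$ the output has law $P_Y$, and given the output, $X_l$ has law $\pi_kK^Y_{k,l}$. On $(X^l,Y^{l-1})$ we have ${\rm KL}(P\|Q_k)=A_{k,l}$. Hence
$$\mathbb E\,{\rm KL}(\pi_l\,\|\,\pi_kK^Y_{k,l})\le A_{k,l}.\tag{15}$$

**Two independent outputs act almost alike.** Let $Y'$ agree with $Y$ before step $k$, and be a conditionally independent copy of $Y$ given $Y^{k-1}$. For $k\le s<s'\le t$, we claim that
$$\Big(\mathbb E\!\int(\pi_kK^Y_{k,s})(dx)\,{\rm TV}\big(K^Y_{s,s'}(x,\cdot),K^{Y'}_{s,s'}(x,\cdot)\big)^2\Big)^{1/2}\le4\big(2\sqrt{A_{k,t}}+\sqrt{B_{k,t}}\big).\tag{16}$$

Let $\Gamma^Y$ be the law of $X^t$ given $Y$ under $Q_k$. Let $\Gamma=P_{X^t|Y^{k-1}}$ and $P^\circ=P_Y\otimes\Gamma$. On $(X^t,Y^{t-1})$, Eq. 11 gives ${\rm KL}(P\|P^\circ)\le I_{k,t}$. The triangle inequality through $P$ yields
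$$\big(\mathbb E\,d_H^2(\Gamma^Y,\Gamma)\big)^{1/2}=d_H(Q_k,P^\circ)\le2\sqrt{A_{k,t}}+\sqrt{B_{k,t}}.$$
The root mean square of $d_H(\Gamma^Y,\Gamma^{Y'})$ is at most twice this.

The laws of $(X_s,X_{s'})$ under $\Gamma^Y$ and $\Gamma^{Y'}$ are $\nu\otimes M$ and $\nu'\otimes M'$, where $\nu=\pi_kK^Y_{k,s}$, $M=K^Y_{s,s'}$, and primes refer to $Y'$. By data processing,
$$d_H(\nu\otimes M,\nu\otimes M')\le d_H(\nu\otimes M,\nu'\otimes M')+d_H(\nu',\nu)\le2d_H(\Gamma^Y,\Gamma^{Y'}).$$
Since ${\rm TV}\le d_H$, Eq. 16 follows.

**Summing over the past.** Fix $t$ and a function $r$ with values in $[0,1]$. Put $t_j=\max\{1,t-j\tau\}$ and $u_j=\mathbb E[\pi_{t_j}K^Y_{t_j,t}r]$. Then $u_0=\mathbb E_Pr(X_t)$, and $u_j=\mathbb E_Qr(X_t)$ once $t_j=1$. We bound $|u_0-u_8|$ by Eq. 14.

Let $j\ge8$ and $t_j>1$. Write $k=t_{j+1}$, $l=t_j$, $\mu=\pi_l$ and $\nu=\pi_kK^Y_{k,l}$. Abbreviate $A=A_{k,l}$ and $A'=A_{k,t}$, and likewise $B$ and $B'$. With $Y'$ as above,
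$$u_j-u_{j+1}=\mathbb E[(\mu-\nu)K^{Y'}_{l,t}r]+\mathbb E[(\mu-\nu)(K^Y_{l,t}-K^{Y'}_{l,t})r].$$

In the first term, conditional independence lets us replace $\mu-\nu$ by its mean given $Y^{k-1}$. By Eq. 14 and mixing, its absolute value is at most $4^{-j}(A+\sqrt{AB})$.

For the second term, factor $K^Y_{l,t}=M_1\cdots M_j$ into blocks of $\tau$ steps, and do the same for $Y'$. Put $\mu_i=\mu M_1\cdots M_{i-1}$, $\nu_i=\nu M_1\cdots M_{i-1}$ and $e_i(x)={\rm TV}(M_i(x,\cdot),M_i'(x,\cdot))$. The integrand is $\sum_i(\mu_i-\nu_i)(M_i-M_i')M'_{i+1}\cdots M'_jr$, so its absolute value is at most
$$\sum_{i=1}^j4^{i-j}\!\int e_i\,d|\mu_i-\nu_i|\le\sum_{i=1}^j4^{i-j}\Big[2d_H(\mu_i,\nu_i)\|e_i\|_{L^2(\nu_i)}+d_H^2(\mu_i,\nu_i)\Big].$$
Here we used $|x-y|\le2\sqrt y\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$. Contraction and Eq. 15 give $\mathbb E\,d_H^2(\mu_i,\nu_i)\le4^{1-i}A$, and Eq. 16 bounds $e_i$. Therefore
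$$|u_j-u_{j+1}|\le4^{-j}(A+\sqrt{AB})+32\cdot2^{-j}\sqrt A\,(2\sqrt{A'}+\sqrt{B'})+j4^{1-j}A.\tag{17}$$

These bounds do not depend on $r$. As $t$ varies, each $a_i$ occurs in at most $\tau$ of the sums $A$ and at most $(j+1)\tau$ of the sums $A'$. The same holds for $b_i$. By Cauchy–Schwarz, Eq. 4 holds with the constant
$$8+\sum_{j\ge8}\Big[(4j+1)4^{-j}+64\cdot2^{-j}\sqrt{j+1}\Big]\le8+0.01+\tfrac12\sqrt{10}<10.\qquad∎$$

### Proof of Theorem 3

Let $\kappa$ be the smallest transition probability and put $\gamma=1-\kappa$. Every $K^Y_k$ contracts by the factor $\gamma$. Constants $C$ depend only on the system and on $r$, unless indicated.

**An identity for the gain.** For a horizon $n$, let $\Delta_n$ be the difference between the means of $\sum_{k\le n}r(X_k)+h(X_{n+1})$ under $P$ and $Q$. The terminal term does not affect the long-run gain. Define $h^Y_{n+1}=h$ and $h_k^Y=r+K_k^Yh^Y_{k+1}$, so that ${\rm osc}\,h_k^Y\le1/\kappa$. Put
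$$\pi_k^+=P_{X_k|Y^k},\qquad\nu_k=\nu^0K^Y_{1,k},\qquad\eta_k=\mathbb E[h_k^Y\mid Y^k]-\mathbb E[h_k^Y\mid Y^{k-1}].$$
Both $\pi_k$ and $\nu_k$ give mass at least $\kappa$ to every state. Since $\pi_k^+h_k^Y=\pi_k^+r+\pi_{k+1}h^Y_{k+1}$, telescoping gives
$$\Delta_n=\sum_k\mathbb E[(\pi_k^+-\pi_k)h_k^Y]=\sum_k\mathbb E[(\pi_k^+-\pi_k)\eta_k].\tag{18}$$
If $r$ is inert, then every $h_k^Y-h$ is a constant function, and $\Delta_n=0$. Assume from now on that $r$ is not inert.

**The three regimes.** Clearly $G\le1$. Equation 18 and Pinsker's inequality give $G\le C\sqrt a$, and Theorem 2 gives $G\le C\sqrt{a(a+b)}$.

For the lower bound, choose $u$ such that $g=(K^u-K^0)h$ is not constant. Let $f=1$ where $g$ is maximal and $f=-1$ elsewhere. Every law with masses at least $\kappa$ has ${\rm Cov}(f,g)\ge c_0:=2\kappa^2{\rm osc}\,g$.

In the first step of each period of $M$ steps, let $Y_k$ be a sign with mean $\varepsilon f(X_k)$. Use action $u$ with probability $(1+wY_k)/2$, and action $0$ otherwise. In the remaining steps, give a constant output and use action $0$. The transfer entropies per period are at most $\varepsilon^2$ and $w^2$. If $\varepsilon=1$, then $Y^k$ is a function of $X^k$ and $T_{\rm FB}=0$.

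Let $\bar h_k$ be the deterministic value of $h_k^Y$ at $w=0$. It contributes zero to Eq. 18. At an active step, contraction gives $h_k^Y-\bar h_k=\frac12wY_kg+O(w\gamma^M)$, up to a constant function. Also,
$$\mathbb E[Y_k(\pi_k^+-\pi_k)g]=\varepsilon\,\mathbb E\,{\rm Cov}_{\pi_k}(f,g)\ge\varepsilon c_0,\qquad\mathbb E\,{\rm TV}(\pi_k^+,\pi_k)\le\varepsilon.$$
Hence there is an $M_0$ such that, for $M\ge M_0$, each period gains at least $c_0\varepsilon w/4$.

Take either $M=M_0$, $\varepsilon=\min\{1,\sqrt a\}$, $w=\min\{1,\sqrt b\}$, or $\varepsilon=w=1$, $M=\max\{M_0,\lceil1/a\rceil\}$. Equation 5 follows from
$$\max\big\{\min\{1,\sqrt a\}\min\{1,\sqrt b\},\ \min\{1,a\}\big\}\ge\Psi(a,b)/\sqrt2.\tag{19}$$

**The coefficient.** An *episode* is a finite-horizon controller whose output ignores $X$. For any finite-horizon controller put $S=\sum_k\mathbb E\,{\rm Var}_{\nu_k}\eta_k$, and define
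$$\chi^2=\sup\{\,2S/T_{\rm FB}:\ \text{episodes with }T_{\rm FB}>0\,\}.\tag{20}$$
An episode has $T_{\rm FB}=I(X;Y)<\infty$. If this is zero, positivity forces the matrices $K_k^Y$ to be deterministic, so $S=0$.

**Lower bound in Eq. 6.** Fix an episode of length $m$ with $S=S_0>0$ and $T_{\rm FB}=I_0$. Repeat it every $M>m$ steps, with constant output and action $0$ in between. In its $j$th step, replace the output law $q_j$ by the sensor
$$q_j(dy)\,\big[1+\varepsilon\big(\eta_j(x)-\nu_j\eta_j\big)\big].$$
Here $x$ is the current state, and $q_j,\eta_j,\nu_j$ and the transition matrices are those of the episode, evaluated on the outputs of the current period. This is a probability law for small $\varepsilon$, because $\eta_j(x)$ is bounded and has mean zero under $q_j$.

Let $\varepsilon\to0$ and $M\to\infty$. Given the earlier outputs, each period starts within $\gamma^{M-m}$ of $\nu^0$. Its active part thus has density $1+o(1)$ with respect to the law of the episode, uniformly.

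Using $q_j$ as the reference kernel, the feedforward information per period is at most $\frac12\varepsilon^2(S_0+o(1))$. For the feedback information, use the episode's law of $X_{j+1}$ given $X^j$ as the reference kernel. The relative entropies involved are at most $\log(1/\kappa)$, so the total per period is at most $I_0+o(1)$.

At the $j$th step of a period, Bayes' rule gives
$$(\pi_k^+-\pi_k)(x)=\varepsilon\,\nu_j(x)\big(\eta_j(x)-\nu_j\eta_j\big)+o(\varepsilon).$$
Up to a constant function, $h_k^Y$ is within $O(\gamma^{M-m})$ of the episode's $h_j^Y$. In the episode, $\mathbb E\,{\rm Cov}_{\nu_j}(\eta_j,h_j^Y)=\mathbb E\,{\rm Var}_{\nu_j}\eta_j$. By Eq. 18, each period gains $\varepsilon(S_0+o(1))$.

For fixed $\lambda>1$, take $M=\lceil\lambda I_0/b\rceil$ and $\varepsilon^2=2aM/(\lambda S_0)$. As $b\to0$ and $a/b\to0$, we have $M\to\infty$ and $\varepsilon\to0$, and both constraints are eventually met. The gain per step is $(\lambda^{-1}\sqrt{2S_0/I_0}+o(1))\sqrt{ab}$. Hence $\liminf G/\sqrt{ab}\ge\chi$. By Eq. 5, $\chi<\infty$.

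**Upper bound in Eq. 6.** We reduce an arbitrary controller to episodes in four steps.

*Step 1: bounding the gain by $S$.* We have
$$\mathbb E\,{\rm KL}(\pi_k^+\|\nu_k)\le a_k+\mathbb E\,{\rm KL}(\pi_k\|\nu_k),\qquad{\rm KL}(\pi_{k+1}\|\nu_{k+1})\le\gamma\,{\rm KL}(\pi_k^+\|\nu_k).$$
Since $\pi_1=\nu_1$, summation gives
$$\sum_k\mathbb E\big[{\rm KL}(\pi_k^+\|\nu_k)+{\rm KL}(\pi_k\|\nu_k)\big]\le CT_{\rm FF}.\tag{21}$$
Put $\bar\pi_k=(\pi_k^++2\pi_k)/3$. Then $\bar\pi_k\le(1+{\rm TV}(\bar\pi_k,\nu_k)/\kappa)\,\nu_k$ pointwise. Since ${\rm osc}\,\eta_k\le2/\kappa$, it follows that
$$\sqrt{{\rm Var}_{\bar\pi_k}\eta_k}\le\sqrt{{\rm Var}_{\nu_k}\eta_k}+C\,{\rm TV}(\bar\pi_k,\nu_k).$$
Apply Eq. 9 to Eq. 18, and then use Cauchy–Schwarz and Eq. 21:
$$\Delta_n\le\sqrt{2T_{\rm FF}S}+CT_{\rm FF}.\tag{22}$$

*Step 2: cutting into blocks.* Fix $L$. Cut $\{1,\dots,n\}$ into blocks $[k,l)$ at the times in one residue class modulo $L$. For $j\in[k,l)$, define $\tilde h_j^Y$ by the recursion for $h_j^Y$, started from $h$ at time $l$. Define $\tilde\eta_j$ and $\tilde S$ accordingly.

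The difference $F_j(Y)=h_j^Y-\tilde h_j^Y=K^Y_{j,l}(h_l^Y-h)$ vanishes in the last block. Changing one matrix $K_i$ to $K_i'$, with $i\ge j$, changes $F_j$ by a function of oscillation at most $C\gamma^{\max\{i,l\}-j}\|K_i-K_i'\|$. Here the norm is the largest total variation distance between corresponding rows.

Let $Y'$ be a conditionally independent copy of $Y$ given $Y^{j-1}$. Then $\eta_j-\tilde\eta_j=\mathbb E[F_j(Y)-F_j(Y')\mid Y^j]$. Equation 16 and positivity give $\mathbb E\|K_i^Y-K_i^{Y'}\|^2\le CI_{j,i+1}$. Using $\max\{i,l\}\ge(i+l)/2$ and Cauchy–Schwarz, we obtain
$$\mathbb E\,{\rm osc}(\eta_j-\tilde\eta_j)^2\le C\gamma^{l-j}\sum_{i\ge j}\gamma^{(i-j)/2}I_{j,i+1}.$$
Omitting the last block, the average of $\gamma^{l-j}$ over residue classes is at most $C/L$. Also, $\sum_j\sum_{i\ge j}\gamma^{(i-j)/2}I_{j,i+1}\le C\mathcal I$. For some residue class, therefore,
$$\sqrt S\le\sqrt{\tilde S}+C\sqrt{\mathcal I/L}.\tag{23}$$

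*Step 3: each block is an episode.* Fix a block and put $W=(X_k,\dots,X_l)$. Conditioned on $Y^{k-1}$, the replay up to $X_l$ is an episode whose first $k-1$ outputs are deterministic. Its value of $S$ is the conditional contribution of the block to $\tilde S$. By the Markov property, its feedback information equals the conditional mutual information between $W$ and $Y^{l-1}$. Equation 20 gives
$$2\tilde S\le\chi^2\sum_{\rm blocks}I_Q(W;Y^{l-1}\mid Y^{k-1}).\tag{24}$$

*Step 4: returning to the closed loop.* Let $\psi(s,t)=s\log(s/t)-s+t$. For $\epsilon>0$, $s,t\in[\kappa^{L+1},1]$ and $s',t'\in[0,1]$,
$$\psi(s,t)\le(1+\epsilon)\psi(s',t')+C_{L,\epsilon}\big[(s-s')^2+(t-t')^2\big].\tag{25}$$
To see this, note that $\psi(s,t)/(s-t)^2$ extends to a positive continuous function on $(0,1]^2$. If $(s',t')$ is close enough to $(s,t)$, this function changes by a factor of at most $\sqrt{1+\epsilon}$. Moreover, $(s-t)^2$ is at most $\sqrt{1+\epsilon}\,(s'-t')^2$ plus a multiple of the bracket in Eq. 25. If the points are not close, the last term of Eq. 25 dominates the bounded left side.

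Take $s=Q(W=w\mid Y^{l-1})$ and $t=Q(W=w\mid Y^{k-1})$, and let $s',t'$ be the same probabilities under $P$. Since $P_Y=Q_Y$, we have $t-t'=\mathbb E[s-s'\mid Y^{k-1}]$. Given $Y$, the likelihood ratio of $W$ under $Q_k$ and $Q$ is $\pi_k(X_k)/\nu_k(X_k)$, so
$$\mathbb E\,{\rm KL}(P_{W|Y^{l-1}}\|Q_{W|Y^{l-1}})\le A_{k,l}+\mathbb E\,{\rm KL}(\pi_k\|\nu_k).$$
Sum Eq. 25 over $w$ and over blocks, and take expectations. Pinsker's inequality and Eqs. 11 and 21 give
$$\sum_{\rm blocks}I_Q(W;Y^{l-1}\mid Y^{k-1})\le(1+\epsilon)\mathcal I+C_{L,\epsilon}T_{\rm FF}.\tag{26}$$

Combine Eqs. 22–24 and 26, with $L$ large and $\epsilon$ small. For every $\epsilon'>0$ we obtain
$$G(a,b)\le(\chi+\epsilon')\sqrt{ab}+C_{\epsilon'}\,a.$$
This completes the proof of Eq. 6. Finally, Eq. 5 shows that $\chi>0$. ∎

### Proof of Theorem 4

Set $v_0=1$ and $\alpha=e^{-H\delta}$, and let $z_k$ be the value of $z$ at the start of step $k$. In this section, $\pi_k$ and $\pi_k^+$ are the laws of $z_k$ given $\mathcal G_k=\sigma(Y^{k-1},U^{k-1})$ and $\mathcal G_k^+=\sigma(Y^k,U^{k-1})$. Put $J_k={\rm KL}(\pi_k^+\|\pi_k)$, so that $\mathbb EJ_k\le a_k$. Given $\mathcal G_k^+$, the motor state $U_k$ is independent of $z_k$. Hence $\pi_{k+1}$ is obtained from $\pi_k^+$ by diffusion alone.

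**Displacement is an inner product.** Let $\xi_j=(\pi_j^+-\pi_j)z$. Diffusion multiplies the mean by $\alpha$, so $\pi_k^+z=\sum_{j\le k}\alpha^{k-j}\xi_j$. Define
$$\bar c_j=(1-\alpha)\sum_{k=j}^n\alpha^{k-j}c_k,\qquad\eta_j=\mathbb E[\bar c_j\mid\mathcal G_j^+]-\mathbb E[\bar c_j\mid\mathcal G_j].$$
Then $|\bar c_j|\le1$ and
$$H\Lambda=(1-\alpha)\sum_k\mathbb E[(\pi_k^+z)\cdot c_k]=\sum_j\mathbb E[\xi_j\cdot\eta_j].\tag{27}$$

Pinsker's inequality gives $|\xi_j|^2\le2J_j$, and also
$$\mathbb E|\eta_j|^2\le2I(Y_j;\bar c_j\mid\mathcal G_j)\le2I(Y_j;X\mid Y^{j-1}).$$
Thus $\sum_j\mathbb E|\xi_j|^2\le2T_{\rm FF}$ and $\sum_j\mathbb E|\eta_j|^2\le2\mathcal I$. This proves the first bound in Eq. 7.

The $\xi_j$ are martingale differences, so $\sum_k\mathbb E|\pi_k^+z|^2\le2T_{\rm FF}/(1-\alpha^2)$. Since $(1-\alpha)/(1+\alpha)\le H\delta/2$, Eq. 27 gives $H\Lambda\le\sqrt{nH\delta\,T_{\rm FF}}$. Hence $V^*\le\sqrt a$. Together with $V^*\le1$, these bounds give $V^*\le2\Psi$.

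**The sharp constant.** We must show that an anisotropic posterior helps only at order $T_{\rm FF}$. Let $N_j$ and $N_j^+$ be the means of $zz^{\top}-{\rm Id}/d$ under $\pi_j$ and $\pi_j^+$. Put $\zeta_j=N_j^+-N_j$, and use the Frobenius norm. Then $N_1=0$ and $N_{j+1}=\beta N_j^+$, where $\beta=e^{-2dD_r\delta}\le\alpha$. By Pinsker's inequality, $Z:=\sum_j\mathbb E\|\zeta_j\|^2\le2T_{\rm FF}$.

Equation 9 with $f(z)=z\cdot\eta_j$ gives
$$|\xi_j\cdot\eta_j|\le\sqrt{2J_j/d}\;|\eta_j|\Big(1+\frac d2\|N_j\|+\frac d6\|\zeta_j\|\Big).\tag{28}$$

We bound $R=\sum_j\mathbb E\|N_j\|^2|\eta_j|^2$ by a Bellman-function argument of the kind used for Carleson embeddings [14]. Put $s_j=1-|\mathbb E[\bar c_j\mid\mathcal G_j]|^2$, and define $s_j^+$ likewise with $\mathcal G_j^+$. Both lie in $[0,1]$, and
$$\mathbb E[s_j-s_j^+\mid\mathcal G_j]=\mathbb E[|\eta_j|^2\mid\mathcal G_j],\qquad|s_j^+-s_j|\le2|\eta_j|.$$
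Since $\bar c_j=(1-\alpha)c_j+\alpha\bar c_{j+1}$, convexity gives $s_j^+\ge\alpha\,\mathbb E[s_{j+1}\mid\mathcal G_j^+]$. Hence $\mathbb E\|N_{j+1}\|^2s_{j+1}\le\mathbb E\|N_j^+\|^2s_j^+$. Using $N_1=0$ and $\mathbb E[\zeta_j\mid\mathcal G_j]=0$, we find
$$\begin{aligned}R&=\sum_j\mathbb E\|N_j\|^2(s_j-s_j^+)\le\sum_j\mathbb E\big(\|N_j^+\|^2-\|N_j\|^2\big)s_j^+\\&=\sum_j\mathbb E\big[2\langle N_j,\zeta_j\rangle(s_j^+-s_j)+\|\zeta_j\|^2s_j^+\big]\le4\sqrt{RZ}+Z.\end{aligned}$$
Therefore $\sqrt R\le(2+\sqrt5)\sqrt Z$. Summing Eq. 28, with $|\eta_j|\le2$ in its last term, gives
$$H\Lambda\le\sqrt{2T_{\rm FF}/d}\,\Big[\sqrt{2\mathcal I}+\frac d2\Big(2+\sqrt5+\frac23\Big)\sqrt{2T_{\rm FF}}\Big].$$
Since $2+\sqrt5+\frac23<5$, this is the second bound in Eq. 7. It implies the upper bound in Eq. 8.

**Run-and-reverse swimmers.** Fix a unit vector $e$ and an odd function $f$ with $|f|\le1$. Let $U_k=c_k\in\{e,-e\}$, with $c_0=e$. The output $Y_k$ is a sign with mean $\varepsilon f(z_k\cdot c_{k-1})$. The motor keeps its direction with probability $(1+wY_k)/2$ and reverses otherwise. Put $\theta=H\delta$ and $\omega=z\cdot e$, with $z$ uniform. Then the drift speed and transfer entropies satisfy
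$$V=\varepsilon w\,\mathbb E[\omega f(\omega)]\,\frac{1-e^{-\theta}}{\theta},\qquad a_k\le\mathbb E\,\iota(\varepsilon f(\omega)),\qquad b_k\le\iota(w).\tag{29}$$

First take $f={\rm sign}$. Comparison with a Gaussian vector gives $\mathbb E|\omega|\ge\sqrt{2/(\pi d)}$, and $(1-e^{-1})\sqrt{2/\pi}>\frac12$. The choice $\theta=1$, $\varepsilon=\min\{1,\sqrt a\}$, $w=\min\{1,\sqrt b\}$ gives $V\ge\sigma\varepsilon w/2$. The choice $\varepsilon=w=1$, $\theta=\max\{1,1/a\}$ has $T_{\rm FB}=0$ and gives $V\ge\sigma\min\{1,a\}/2$. By Eq. 19, $V^*\ge\sigma\Psi/3$.

Next take $f(\omega)=\omega$, so that $\mathbb E[\omega f(\omega)]=1/d$. For fixed $\theta$ and $a,b\to0$, the constraints permit $\varepsilon^2\sim2d\theta a$ and $w^2\sim2\theta b$. Equation 29 gives $V\sim2\sigma(1-e^{-\theta})\sqrt{ab}$. Letting $\theta\to\infty$ completes the proof of Eq. 8. ∎
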